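\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\oeps}{\widehat\varepsilon}
\newcommand{\iu}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the square-root law in Hamiltonian eigenvalue
optimization for passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fazzi, Guglielmi and Lubich compute nearby passive or non-passive systems by
optimizing the real part of a Hamiltonian eigenvalue over perturbations of
size $\eps$. Their main theorem states that this real part is asymptotic to
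$\gamma\sqrt{\eps-\oeps}$, with $\gamma>0$, when a smooth branch of simple
optimal eigenvalues ends at $\oeps$ in a defective double eigenvalue on the
imaginary axis, the gradient has a nonzero limit, and the eigenvectors satisfy
a nondegeneracy condition. We give a short, self-contained proof from a
classical formula for the adjugate matrix and the mean value theorem. The proof
does not need the condition on the eigenvectors, gives $\gamma$ explicitly, and
covers the approach to $\oeps$ from either side.
\end{abstract}

\noindent\textbf{Key words.} passive control system, Hamiltonian matrix,
eigenvalue optimization, defective eigenvalue, adjugate matrix

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 65K05, 93B60

\section{Introduction}

\subsection{Preliminaries}
Let $X=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ be the real
matrix of a linear time-invariant system with $n$ states, where $A$ has its
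spectrum in the open left half-plane. Passivity of the system is tested with a
matrix $M(X)\in\R^{2n\times2n}$, which is
\[
M_p(X)=\begin{pmatrix}A&0\\0&-A^\top\end{pmatrix}
-\begin{pmatrix}B\\-C^\top\end{pmatrix}(D+D^\top)^{-1}
\begin{pmatrix}C&B^\top\end{pmatrix}
\]
for positive realness and
\[
M_b(X)=\begin{pmatrix}A&0\\-C^\top C&-A^\top\end{pmatrix}
+\begin{pmatrix}B\\-C^\top D\end{pmatrix}(I-D^\top D)^{-1}
\begin{pmatrix}D^\top C&B^\top\end{pmatrix}
\]
for bounded realness. When the inverted matrix is positive definite, strict
passivity amounts to the absence of imaginary eigenvalues of $M(X)$; see
\cite{BBK,FGL}.

Both matrices are Hamiltonian: $JM$ is symmetric, where
$J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. A real
Hamiltonian matrix satisfies $M=-J^{-1}M^\top J$. Hence, if $\lambda$ is an
eigenvalue, so are $\bar\lambda$, $-\lambda$ and $-\bar\lambda$, with the same
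multiplicity. We write $\lambda(M)$ for the eigenvalue of least nonnegative
real part, with ties decided in favor of the largest imaginary part.

Structured perturbations of the system are described by a linear map $L$ on
$\R^{k\times l}$. We put
\[
\M(Z)=M(X+L[Z]),\qquad F(Z)=\Re\lambda(\M(Z)).
\]
Our proofs use only that $\M$ is a $C^1$ map from an open set
$\Omega\subset\R^{k\times l}$ to the real Hamiltonian matrices. Real matrices
carry the inner product $\langle U,V\rangle=\tr(U^\top V)$, and $\|\cdot\|_F$
is the Frobenius norm.

\subsection{Objective}
Fazzi, Guglielmi \& Lubich \cite{FGL} treat passivity enforcement and the
distance to non-passivity by respectively maximizing and minimizing
\begin{equation}\label{opt}
\phi_\eps(E)=F(\eps E)\qquad\text{subject to}\quad \|E\|_F=1 .
\end{equation}
Their iteration for $\eps$ depends on how the optimal value $f(\eps)$ behaves
near a size $\oeps$ at which the eigenvalue reaches the imaginary axis. For a
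defective double eigenvalue, and under regularity and nondegeneracy
assumptions, they prove \cite[Theorem~3.3]{FGL} that
\begin{equation}\label{law}
f(\eps)=\gamma\sqrt{\eps-\oeps}\,(1+o(1))\quad\text{as }\eps\searrow\oeps,
\qquad \gamma>0 .
\end{equation}
Our aim is a simpler proof of this theorem.

The proof in \cite{FGL} extends an argument of Guglielmi, Kressner \& Lubich
\cite[Theorem~5.2]{GKL}. It first determines the limits of the left and right
eigenvectors $x$ and $y$, by a real Schur--Hamiltonian decomposition and a
compactness argument that uses an extra nondegeneracy condition. It then
differentiates $x^*y$ by means of a group inverse, expands that inverse in
terms of a pseudoinverse, and shows that the leading coefficient is real and
nonzero. This is the simplest earlier proof under these hypotheses that I know.
(The monograph \cite{GLbook} also treats this class of methods; I have not been
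able to compare with its current text.)

Square-root splitting of a Jordan block of size two is classical in the
Lidskii--Vishik--Lyusternik theory; see Moro, Burke \& Overton \cite{MBO}. That
theory starts from a first-order expansion of the matrix at $\oeps$, so it does
not apply directly here. The path of optimal matrices is only assumed to be
continuous at $\oeps$, and no bound on its derivative is given.

\subsection{Outline of the approach}
Let $\kappa=1/(x^*y)$ be the condition number of the eigenvalue and $G$ the
rescaled gradient. Optimality gives $|f'|=\kappa\|G\|_F$, so that
\[
|(f^2)'|=2f\kappa\,\|G\|_F .
\]
It therefore suffices to find the limit of the product $2f\kappa$. Now $\kappa$
is the norm of an adjugate matrix divided by the product of the distances from
$\lambda$ to the other eigenvalues. Exactly one of these distances tends to
zero, namely the distance to $-\bar\lambda$, and it equals $2f$. So $2f\kappa$
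is a quotient of two quantities that have nonzero limits by continuity. The
eigenvectors need not be differentiated, nor shown to converge.

The ingredients are known. The formula for $\kappa$ is due to Smith
\cite{Smith}; see Castillo \& Zaballa \cite{CZ} for the underlying adjugate
identity. Schomerus \cite{Sch} used such a formula to find the asymptotics of
$x^*y$ near defective eigenvalues, and the limit of $2f\kappa$ turns out to be
the ratio studied by Karow \cite{Karow}. The formula for $f'$ and the idea of
integrating the derivative of a square (there, of $x^*y$) are in \cite{FGL},
following \cite{GKL,GL17}. The contribution of this note is to combine the two
formulas, which removes the eigenvector analysis from the proof of \eqref{law}.
Both formulas are proved below.

\subsection{Contents}
Section~\ref{sec:simple} collects two facts on simple eigenvalues, and
Section~\ref{sec:eps} proves the square-root law. The remaining sections are
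not needed for that proof. Section~\ref{sec:vec} recovers the eigenvector
limits of \cite{FGL} as a by-product, and Section~\ref{sec:ex} gives two
examples.

\section{Simple eigenvalues}\label{sec:simple}

Let $\lambda$ be a simple eigenvalue of a square matrix $K$, with
$x^*K=\lambda x^*$ and $Ky=\lambda y$. Then $x^*y\ne0$, and we normalize by
\begin{equation}\label{norm}
\|x\|=\|y\|=1,\qquad \kappa:=\frac1{x^*y}>0 .
\end{equation}
This leaves only a common phase of $x$ and $y$ free, so $yx^*$ is uniquely
determined.

\subsection{Recap: first-order perturbation}
Besides the continuity of the spectrum, we take only the following textbook
result from perturbation theory.

\begin{lemma}[{\cite[Chapter~II]{Kato}}]\label{lem:kato}
Every matrix sufficiently close to $K$ has exactly one eigenvalue near
$\lambda$. This eigenvalue is an analytic function of the matrix, and its
derivative at $K$ in the direction $W$ is $\kappa\,x^*Wy$.
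\end{lemma}

\subsection{The adjugate matrix}
The adjugate $\adj N$ is the transposed matrix of cofactors of $N$. It is a
polynomial in the entries of $N$, and $N\adj N=(\adj N)N=(\det N)I$.

\begin{lemma}[cf.\ \cite{Smith,CZ}]\label{lem:adj}
With $\chi(z)=\det(zI-K)$, we have
\[
\adj(\lambda I-K)=\kappa\,\chi'(\lambda)\,yx^* .
\]
\end{lemma}

\begin{proof}
Let $N=\lambda I-K$. Since $N\adj N=(\adj N)N=0$, the columns of $\adj N$ are
multiples of $y$ and its rows are multiples of $x^*$. Thus $\adj N=a\,yx^*$ for
a scalar $a$. Taking traces and using Jacobi's formula for the derivative of a
determinant, we get $a\,x^*y=\tr\adj N=\chi'(\lambda)$.
\end{proof}

\section{The optimal eigenvalue as a function of the perturbation size}
\label{sec:eps}

Let $\mathcal I\subset(0,\infty)$ be an open interval with finite endpoint
$\oeps$. It lies to the right of $\oeps$ for passivity enforcement and to the
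left for the distance to non-passivity. All limits are taken as $\eps\to\oeps$
in $\mathcal I$. For $\eps\in\mathcal I$, let $E(\eps)$ be a local maximizer or
minimizer of \eqref{opt}, with $\eps E(\eps)\in\Omega$, and set
\[
M(\eps)=\M(\eps E(\eps)),\qquad \lambda(\eps)=\lambda(M(\eps)),\qquad
f(\eps)=\Re\lambda(\eps).
\]

\begin{assumption}\label{ass:simple}
For $\eps\in\mathcal I$ we have $f(\eps)>0$. The eigenvalue $\lambda(\eps)$ is
simple, and no other eigenvalue in the closed upper half-plane has real part
$f(\eps)$. The functions $E$ and $\lambda$ are differentiable on $\mathcal I$.
\end{assumption}

Let $x(\eps)$, $y(\eps)$ and $\kappa(\eps)$ belong to $\lambda(\eps)$ as in
\eqref{norm}. The rescaled gradient of \cite{FGL} is
\begin{equation}\label{G}
G(\eps)=\M'(\eps E(\eps))^*\bigl[\Re\bigl(x(\eps)y(\eps)^*\bigr)\bigr]
\in\R^{k\times l},
\end{equation}
where $\M'(Z)^*=L^*M'(X+L[Z])^*$ is the adjoint of the derivative of $\M$. The
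next lemma is, up to the sign, \cite[Lemma~3.1]{FGL}.

\begin{lemma}\label{lem:der}
Under Assumption~\ref{ass:simple}, $|f'(\eps)|=\kappa(\eps)\|G(\eps)\|_F$ for
all $\eps\in\mathcal I$.
\end{lemma}

\begin{proof}
Fix $\eps$ and omit it as an argument. The eigenvalues
$\pm\lambda,\pm\bar\lambda$ of $\M(\eps E)$ are simple, and all others have
real part of modulus greater than $f$. By continuity and symmetry of the
spectrum, $F$ therefore agrees near $\eps E$ with the real part of the
eigenvalue that continues $\lambda$. By Lemma~\ref{lem:kato}, $F$ is $C^1$
there, and
\[
F'(\eps E)[W]=\kappa\,\Re\bigl(x^*\M'(\eps E)[W]\,y\bigr)
=\kappa\,\langle G,W\rangle .
\]
Since $E$ is a local extremizer on the unit sphere, $G=\mu E$ for a real
Lagrange multiplier $\mu$, and $|\mu|=\|G\|_F$. Differentiating $\|E\|_F^2=1$
gives $\langle E,E'\rangle=0$. Hence
$f'=\kappa\,\langle G,E+\eps E'\rangle=\kappa\mu$.
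\end{proof}

\begin{assumption}\label{ass:limit}
The limits $\widehat M=\lim M(\eps)$ and $\widehat\lambda=\lim\lambda(\eps)$
exist. The eigenvalue $\widehat\lambda$ of $\widehat M$ lies on the imaginary
axis and has algebraic multiplicity two and geometric multiplicity one.
\end{assumption}

We write
\[
\widehat N=\widehat\lambda I-\widehat M,\qquad
\det(zI-\widehat M)=(z-\widehat\lambda)^2\,\widehat q(z),\qquad
\omega=\widehat q(\widehat\lambda).
\]
The algebraic multiplicity is two, so $\omega\ne0$. The geometric multiplicity
is one, so $\widehat N$ has rank $2n-1$ and $\adj\widehat N\ne0$. Therefore
\begin{equation}\label{c}
c:=\frac{\|\adj\widehat N\|_F}{|\omega|}\in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:simple} and~\ref{ass:limit} hold, and suppose that
$\|G(\eps)\|_F$ has a finite limit $g$. Then
\[
\lim_{\eps\to\oeps}\frac{f(\eps)^2}{|\eps-\oeps|}=cg .
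\]
In particular, if $g\neq0$, then
\[
\Re\lambda(\eps)=\gamma\sqrt{|\eps-\oeps|}\,(1+o(1))
\qquad\text{with}\quad\gamma=\sqrt{cg}>0 .
\]
\end{theorem}

\begin{proof}
We again omit the argument $\eps$. Since $f>0$, the eigenvalues $\lambda$ and
$-\bar\lambda$ of $M$ are distinct, and we can factor
\[
\chi_\eps(z):=\det(zI-M)=(z-\lambda)(z+\bar\lambda)\,q_\eps(z).
\]
Then $\chi_\eps'(\lambda)=2f\,q_\eps(\lambda)$, and Lemma~\ref{lem:adj} becomes
\begin{equation}\label{key}
\adj(\lambda I-M)=2f\kappa\;q_\eps(\lambda)\;yx^* .
\end{equation}
The monic divisor $(z-\lambda)(z+\bar\lambda)$ tends to
$(z-\widehat\lambda)^2$. The quotient of a division by a monic quadratic
depends continuously on the coefficients of dividend and divisor, so
$q_\eps\to\widehat q$ coefficientwise and $q_\eps(\lambda)\to\omega$. Taking
norms in \eqref{key}, where $\|yx^*\|_F=1$, we obtain
\begin{equation}\label{fk}
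2f\kappa=\frac{\|\adj(\lambda I-M)\|_F}{|q_\eps(\lambda)|}\;\longrightarrow\;c .
\end{equation}
By Lemma~\ref{lem:der}, $|(f^2)'|=2f\kappa\|G\|_F\to cg$. Finally, $f$ extends
continuously to $\oeps$ with value $0$. The mean value theorem gives a point
$\xi$ strictly between $\oeps$ and $\eps$ with
\[
\frac{f(\eps)^2}{|\eps-\oeps|}=|(f^2)'(\xi)| ,
\]
and the right-hand side tends to $cg$.
\end{proof}

\begin{remark}
Assumptions~\ref{ass:simple} and~\ref{ass:limit} follow from the setting of
\cite[Section~3]{FGL} and Assumptions~3.1 and~3.3 there. Theorem~3.3 of that
paper also assumes that $G(\eps)$ has a nonzero limit, which gives $g>0$. It is
thus contained in Theorem~\ref{thm:main}, including the cases
$\widehat\lambda=0$ and $n=1$. Its nondegeneracy condition on the eigenvectors
has not been used. For $g>0$, the relation $2f|f'|\to\gamma^2$ also yields
\[
|f'(\eps)|=\frac{\gamma}{2\sqrt{|\eps-\oeps|}}\,(1+o(1)),
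\]
which is the companion formula used in the outer iteration of \cite{FGL}.
\end{remark}

\section{The eigenvectors at coalescence}\label{sec:vec}

The earlier proof of \eqref{law} rests on a description of the limiting
eigenvectors \cite[Theorem~3.2]{FGL}. This description also follows from
\eqref{key}, again without the nondegeneracy condition. As in \cite{FGL}, we
use the fact that $J\widehat N$ is Hermitian.

\begin{theorem}\label{thm:vec}
Under Assumptions~\ref{ass:simple} and~\ref{ass:limit}, the eigenvectors
$x(\eps)$, $y(\eps)$ normalized by \eqref{norm} can be chosen continuous for
$\eps\in\mathcal I$ near $\oeps$, with limits $\widehat x$, $\widehat y$ that
satisfy $\widehat y=\pm J\widehat x$.
\end{theorem}

\begin{proof}
By \eqref{key} and \eqref{fk}, the matrix $P(\eps)=y(\eps)x(\eps)^*$ is
continuous on $\mathcal I$ and tends to
$\widehat P=\adj\widehat N/(c\,\omega)\ne0$. Pick $v$ with $\widehat Pv\ne0$.
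Near $\oeps$ we then have $x^*v\neq0$, and we fix the common phase by requiring
$x^*v>0$. Now $y=Pv/\|Pv\|$ and $x=P^*y$ are continuous and converge to unit
vectors with $\widehat y\,\widehat x^*=\widehat P$.

For real $t$ the matrix $J(\iu tI-\widehat M)$ is Hermitian, and $\det J=1$.
Hence $\det(\iu tI-\widehat M)$ is real. So is
$(\iu t-\widehat\lambda)^2$, and letting $\iu t\to\widehat\lambda$ in the
quotient shows that $\omega$ is real. The adjugate of a Hermitian matrix is
Hermitian, so
\[
\adj(J\widehat N)=(\adj\widehat N)\,J^{-1}
=c\,\omega\;\widehat y\,(J\widehat x)^*
\]
is Hermitian. For unit vectors $u$ and $w$, the matrix $uw^*$ is Hermitian only
if $u=\pm w$. Therefore $\widehat y=\pm J\widehat x$.
\end{proof}

\begin{remark}\label{rem:G}
If in addition $\eps E(\eps)$ converges to a point $\widehat Z\in\Omega$, then
\eqref{G} gives $G(\eps)\to\M'(\widehat Z)^*[\Re\widehat P^*]$. The limit $g$
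in Theorem~\ref{thm:main} then exists automatically.
\end{remark}

\section{Illustrations}\label{sec:ex}

Take a scalar system with $A=-1$ and $D=1$. Then
\[
M_p=\begin{pmatrix}-1-BC/2&-B^2/2\\C^2/2&1+BC/2\end{pmatrix}
\]
has eigenvalues $\pm\sqrt{1+BC}$. Let $k=l=1$, so that the unit sphere consists
of $E=\pm1$. Both examples end at $(B,C)=(1,-1)$, where
\[
\widehat M=\frac12\begin{pmatrix}-1&-1\\1&1\end{pmatrix},\qquad
\widehat\lambda=0,\qquad \omega=c=1,\qquad \widehat P=\widehat M .
\]

\subsection{Passivity enforcement}
Let $B=1$ and $C=-2+Z$. For $\eps>\oeps=1$ the maximizer is $E=1$.
Remark~\ref{rem:G} gives
\[
\lim G(\eps)=\tr\left[\begin{pmatrix}-1/2&0\\-1&1/2\end{pmatrix}
\widehat P\right]=1 .
\]
Thus $\gamma=1$, in agreement with the exact value $f(\eps)=\sqrt{\eps-1}$.

\subsection{Distance to non-passivity with a vanishing limit gradient}
Let $B=\frac12+Z$ and $C=-\frac32+Z$, so that $1+BC=(Z-\frac12)^2$. For
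$0<\eps<\oeps=\frac12$ the minimizer is $E=1$, and $f(\eps)=\frac12-\eps$.
Assumptions~\ref{ass:simple} and~\ref{ass:limit} hold, and
$\|G(\eps)\|_F=1/\kappa(\eps)$ is nonzero but tends to $0$. Since $f$ is
linear, the condition $g\ne0$ cannot be dropped from the second assertion of
Theorem~\ref{thm:main}. This condition is not repeated in
\cite[Theorem~5.1]{FGL}, the version of \eqref{law} for $\eps\nearrow\oeps$,
and has to be read into it. With the hypothesis of a nonzero limit gradient,
that result is Theorem~\ref{thm:main} for an interval to the left of $\oeps$.

\end{document}
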